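# Variational Auto-Encoders: Generic failure at every sharpness

Claude

*Autonomous unpublished manuscript*

## Abstract

Berger and Sebag showed that a Variational Auto-Encoder (VAE) of unlimited capacity misses a uniformly sampled hyper-sphere when its observation variance is too large. This paper shows that a small variance is a remedy only in exceptional cases. A first contribution is the exact failure threshold for *every* distribution on the hyper-sphere. This threshold is zero, so that the VAE fails at every variance, unless the density is positive and entire of exponential type. A second contribution concerns arbitrary dimension and codimension. For a generic smooth data manifold with a generic smooth density, every optimal decoder takes finitely many values, for all variances simultaneously. The same holds when the decoder learns its own variances above any positive floor.

## 1 Introduction

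A VAE [1, 2] is expected to identify the manifold carrying the data, with the decoder outputs sweeping out an approximate copy of it. Berger and Sebag [3] proved that the observation model $\mathcal N(\cdot,\sigma^2\mathbf I)$ alone can prevent this. For uniform data on the sphere of radius $R$ in $\mathbb R^D$, the optimal decoder is constant as soon as $\sigma\ge R/\sqrt{D-1}$. For small $\sigma$ its outputs do fill a sphere, which suggests that failure is a matter of scale.

The first claim of this paper is that this success depends on a very special property of the data. We determine, for each distribution on the sphere and each $\sigma$, whether the optimal outputs can have the dimension of the sphere (Theorem 1). There are real-analytic densities, arbitrarily close to the uniform one, for which they never do.

The second claim is that failure at every sharpness is the generic situation on any manifold (Theorem 2). The optimal VAE is then a finite Gaussian mixture, however small its variance.

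Section 2 fixes the setting and reviews earlier results. Section 3 solves the case of the sphere, and Section 4 treats general manifolds. Open questions close the paper, and three lemmas are proved in the appendices.

## 2 Formal Background and Related Work

Let the data distribution $P$ have compact support $M\subset\mathbb R^D$, with $D\ge2$. Let $k(x,y)$ be the observation density when the decoder outputs $y$. We consider two settings, named as in [3]:

- **F-VAE:** $y=\mu$ and $k(\cdot,y)=\mathcal N(\mu,\sigma^2\mathbf I)$.
- **LV-VAE:** $y=(\mu,s)$ and $k(\cdot,y)=\mathcal N(\mu,\operatorname{diag}(s_i^2))$, with all $s_i\ge\sigma$. Without a floor the likelihood can be unbounded [4].

We keep the assumptions of [3]: the sample is infinite, and the encoder, decoder and latent space are arbitrarily powerful. The evidence lower bound is then tight, and training amounts to choosing the law $\pi$ of the decoder output so as to maximize

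$$\int\log p_\pi\,dP,\qquad p_\pi(x)=\int k(x,y)\,d\pi(y).\tag{1}$$

**Optimality conditions.** Rescale so that $M\subset[-1,1]^D$. Clipping each $\mu_i$ to $[-1,1]$, and then each $s_i$ to $[\sigma,\sigma+2]$, strictly increases $k$ on $M$ whenever it moves $y$. The problem thus lives on a compact box, and maximizers exist. By strict concavity of the logarithm, they share the same density $p$ on $M$. Put

$$F_\pi(y)=\int\frac{k(x,y)}{p_\pi(x)}\,dP(x),\qquad\text{so that}\quad\int F_\pi\,d\pi=1.\tag{2}$$

The classical first-order condition [5] states that $\pi$ is optimal if and only if $F_\pi\le1$ everywhere. All maximizers therefore share one real-analytic function $F$, and are supported on the compact *contact set*

$$Z=\{y:F(y)=1\}.$$

We say that the VAE *fails to characterize* a manifold $M$ if $\dim Z<\dim M$. The constant decoder of [3] is the extreme case. For the F-VAE, (2) shows that a constant $\mu$ is optimal exactly when $\int e^{\langle t,x-\mu\rangle}dP\le e^{\sigma^2\|t\|^2/2}$ for all $t$, so that case is confined to large $\sigma$.

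**Uniform data on the sphere.** For the F-VAE, (1) is the Lagrangian form of the quadratic rate-distortion problem. Dytso and Cardone [6] solved it for the uniform distribution on a sphere. Their solution gives the sharp threshold $R/\sqrt D$, anticipated by a local computation in [3], and the optimal radius. Polyanskiy and Sellke [7] use the same example to construct maximum likelihood mixtures with many atoms. The uniform case of Theorem 1 is therefore known. These analyses rely on the symmetry of $P$.

**Discrete optima.** For $D=1$, analyticity forces the contact set of the F-VAE to be finite [8, 9]; see [10] for related decision problems. For $D\ge2$ this argument only shows that $Z$ has empty interior, which does not exclude a copy of $M$.

When $M$ is a *finite sample*, finiteness in every dimension was proved by Wang in 2026 (see [11, Corollary 6.3]). Han, Shen and Wu [12] bound the number of atoms for random samples, and Jiang [13] does so for randomly reweighted ones. These bounds grow with the sample size, except for data drawn from a finite Gaussian mixture, and do not decide the case of a distribution on a manifold. Appendix C builds on Jiang's idea of changing variables in the weights.

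## 3 Impact of the data distribution

This section considers the F-VAE, with an arbitrary distribution $P$ on the sphere $\mathbf S(R)\subset\mathbb R^D$ of radius $R$.

### 3.1 An exact identifiability threshold

Let $\omega$ be the uniform distribution on $\mathbf S(1)$. Set

$$\Phi(\kappa)=\int e^{\kappa u_1}d\omega(u),\qquad A(\kappa)=\frac{\Phi'(\kappa)}{\kappa\,\Phi(\kappa)}.$$

The product formula for Bessel functions gives $A(\kappa)=\sum_m 2/(\kappa^2+j_m^2)$, where the $j_m$ are the positive zeros of $J_{D/2-1}$. Hence $A$ decreases strictly from $A(0)=1/D$ to $A(\infty)=0$. For $\sigma\le R/\sqrt D$, define $\kappa_\sigma$ and $r_\sigma$ by

$$A(\kappa_\sigma)=\sigma^2/R^2,\qquad r_\sigma=\sigma^2\kappa_\sigma/R.$$

Let $\mathcal V_\kappa$ be the set of mixtures of von Mises–Fisher distributions with concentration $\kappa$. Writing $x=Ru$, these are the distributions whose density with respect to $\omega$ is

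$$\rho(u)=\frac1{\Phi(\kappa)}\int e^{\kappa\langle u,v\rangle}\,d\xi(v)\tag{3}$$

for some probability measure $\xi$ on $\mathbf S(1)$.

**Theorem 1.** *Let $P$ be any distribution on $\mathbf S(R)$. With $\inf\emptyset=\infty$, put*

$$\kappa^*=\inf\{\kappa\ge0:P\in\mathcal V_\kappa\},\qquad\sigma^*=R\sqrt{A(\kappa^*)}.$$

1. *If $\sigma>\sigma^*$, the VAE fails to characterize the sphere: $\dim Z\le D-2$, and $\mathbb R^D\setminus Z$ is connected. For $D=2$, the set $Z$ is finite.*
2. *If $\sigma\le\sigma^*$, the optimal $\pi$ is unique and is carried by $Z=\mathbf S(r_\sigma)$. If $\sigma<\sigma^*$, its support is all of $\mathbf S(r_\sigma)$.*
3. *One has $\sigma^*\le R/\sqrt D$, with equality exactly when $P$ is uniform. In that case $Z=\{0\}$ for all $\sigma\ge\sigma^*$.*
4. *One has $\sigma^*>0$ if and only if $P$ has a strictly positive density that is the restriction of an entire function $g$ on $\mathbb C^D$ with $|g(z)|\le Ce^{b\|z\|}$ for some $b,C>0$.*

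*Proof.* We repeatedly use the following maximum principle.

(MP) If $\Delta w=cw$ on $\mathbb R^D$ with $c>0$, and $w$ vanishes on the boundary of a nonempty bounded open set, then $w\equiv0$.

Indeed, $w$ can have neither a positive maximum nor a negative minimum inside that set. So it vanishes there, and then everywhere by analyticity.

*Step 1: the radial profile.* For any $\pi$, let $\nu=P/p_\pi$. Since $\|x\|=R$ on the data,

$$F_\pi(y)=\text{const}\cdot e^{-\|y\|^2/2\sigma^2}L(y),\qquad L(y)=\int e^{\langle x,y\rangle/\sigma^2}d\nu(x),\qquad \Delta L=\frac{R^2}{\sigma^4}L.\tag{4}$$

Suppose that $\nu$ is rotation invariant, and write $\kappa=R\|y\|/\sigma^2$. Up to a constant, $\log F_\pi$ equals $\log\Phi(\kappa)-\sigma^2\kappa^2/2R^2$, whose derivative is $\kappa(A(\kappa)-\sigma^2/R^2)$. The set of maximizers of $F_\pi$ is thus $\{0\}$ if $\sigma\ge R/\sqrt D$, and $\mathbf S(r_\sigma)$ otherwise.

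*Step 2: a separating contact set forces symmetry.* Let $\pi$ be optimal, and suppose that $\mathbb R^D\setminus Z$ is disconnected. It then has a bounded component $\Omega$, with $\partial\Omega\subset Z$. For a skew-symmetric matrix $B$, put

$$w(y)=\langle By,\nabla L(y)\rangle.$$

Rotations commute with $\Delta$, so $\Delta w=(R^2/\sigma^4)w$. On $Z$ we have $\nabla F=0$, that is, $\nabla L=yL/\sigma^2$. Hence $w=0$ on $\partial\Omega$, and $w\equiv0$ by (MP).

As $B$ is arbitrary, $L$ is radial. By injectivity of the Laplace transform, $\nu$ is rotation invariant. Since a point does not separate $\mathbb R^D$, Step 1 gives $\sigma<R/\sqrt D$ and $Z=\mathbf S(r_\sigma)$. The measure $\pi$ is carried by this sphere, so $P=p_\pi\nu$ belongs to $\mathcal V_{\kappa_\sigma}$. Therefore $\kappa_\sigma\ge\kappa^*$, that is, $\sigma\le\sigma^*$.

It remains to relate separation to dimension. The function $F$ is analytic and nonconstant, so $\dim Z\le D-1$. A compact real-analytic set of dimension $m$ is triangulable [14] and has a nonzero fundamental class in $H_m(\cdot\,;\mathbb Z/2)$ [15]. If $\dim Z=D-1$, Alexander duality thus shows that $\mathbb R^D\setminus Z$ is disconnected. This proves item 1.

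*Step 3: the converse.* Suppose that $\sigma<R/\sqrt D$ and that $P\in\mathcal V_{\kappa_\sigma}$, with mixing measure $\xi$. Let $\pi$ be the image of $\xi$ under $v\mapsto r_\sigma v$. Then $P/p_\pi$ is rotation invariant, so $F_\pi$ is maximal exactly on $\mathbf S(r_\sigma)$. By (2) its maximum is $1$. Hence $\pi$ is optimal and $Z=\mathbf S(r_\sigma)$.

Any other optimum comes from a measure $\xi'$ giving the same density (3). The function $w(z)=\int e^{\langle z,v\rangle}d(\xi-\xi')(v)$ satisfies $\Delta w=w$ and vanishes on $\mathbf S(\kappa_\sigma)$. By (MP), $\xi'=\xi$.

If $P$ is uniform and $\sigma\ge R/\sqrt D$, the same verification with $\pi=\delta_0$ gives $Z=\{0\}$.

*Step 4: the classes $\mathcal V_\kappa$ are nested.* We use Brownian exit distributions, a classical tool for von Mises–Fisher laws [16]. Let $\kappa<\kappa'$. Start a Brownian motion $(X_t)$ at $\kappa v$, and let $T$ be its hitting time of $\mathbf S(\kappa')$. For every unit vector $u$, optional stopping gives

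$$e^{\kappa\langle u,v\rangle}=\mathbb E\big[e^{-T/2}e^{\langle u,X_T\rangle}\big].$$

The positive measure $\mathbb E[e^{-T/2};X_T\in\cdot\,]$ does not depend on $u$. It has full support in $\mathbf S(\kappa')$, because harmonic measure does. Integrating in $v$, every member of $\mathcal V_\kappa$ belongs to $\mathcal V_{\kappa'}$, with a mixing measure of full support. The total mass of that measure is $1$, as one sees by integrating in $u$.

When $\kappa^*$ is finite, the infimum is attained, by weak compactness of the mixing measures. Also, $\mathcal V_0$ contains only the uniform distribution. With Step 3, this proves items 2 and 3.

*Step 5: positivity of the threshold.* A density (3) is positive and entire of exponential type. Conversely, let $\rho>0$ be the restriction to $\mathbf S(1)$ of such a function $g$. By Cauchy's estimates, the homogeneous part of degree $m$ of $g$ is bounded by $C(eb)^m/m!$ on $\mathbf S(1)$.

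Expand $\rho=\sum_l\rho_l$ in spherical harmonics. Only the parts of degree $m\ge l$ contribute to $\rho_l$, and the ratio $\|\rho_l\|_\infty/\|\rho_l\|_2$ is at most polynomial in $l$. Hence $\|\rho_l\|_\infty\le C_1^{l+1}/l!$ for some $C_1$.

By the Funk–Hecke formula, the operator (3) multiplies harmonics of degree $l$ by $m_l(\kappa)=I_{l+D/2-1}(\kappa)/I_{D/2-1}(\kappa)$. The modified Bessel function $I_\alpha(\kappa)$ decreases in $\alpha\ge0$, and $I_{\alpha-1}-I_{\alpha+1}=(2\alpha/\kappa)I_\alpha$. Therefore

$$1\le\frac1{m_l(\kappa)}\le\prod_{j=1}^l\Big(1+\frac{2j+D-2}{\kappa}\Big).$$

By the ratio test, the series $q_\kappa=\sum_l\rho_l/m_l(\kappa)$ has a summable majorant that is uniform in $\kappa\ge4C_1$. So $q_\kappa\to\rho$ uniformly as $\kappa\to\infty$. For large $\kappa$, the measure $\xi=q_\kappa\omega$ is thus a probability measure, and it satisfies (3). This proves item 4. ∎

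### 3.2 Fragility of the uniform case

A single von Mises–Fisher distribution of concentration $\kappa_0$ has $\kappa^*=\kappa_0$, since every density (3) satisfies $\max\rho\le e^{2\kappa}\min\rho$. A small enough variance does recover a sphere from such data.

By contrast, the density proportional to $1/(1-\varepsilon u_1)$, with $0<\varepsilon<1$, has a pole on a complexified great circle. It is real-analytic and as close to uniform as desired, yet $\sigma^*=0$. The VAE also fails at every $\sigma$ for any density that vanishes somewhere or is not analytic.

The bound $D-2$ cannot be lowered for arbitrary $P$. For $D\ge3$ and small $\sigma$, it is attained by the uniform distribution on an equator, by Theorem 1 in dimension $D-1$. The next section shows that the generic dimension is zero.

## 4 Inspecting general data manifolds

From now on, every statement applies to both the F-VAE and the LV-VAE.

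### 4.1 Setting

Let $P_0$ be a distribution with compact connected support $M$, scaled to lie in $[-1,1]^D$. We perturb its density and leave $M$ unchanged. Let $T_j$, for $j\in\mathbb N^D$, be the tensor-product Chebyshev polynomials. For an arbitrary $\varepsilon>0$, define

$$P_W\propto e^WP_0,\qquad W=\sum_jw_jT_j,\qquad b_j=\varepsilon e^{-\sqrt{|j|}},\tag{5}$$

where the $w_j$ are independent and uniform on $[-b_j,b_j]$. Each derivative of $T_j$ is bounded on the cube by a polynomial in $|j|$. Thus $W$ is smooth, with $\|W\|_{C^m}\le C_m\varepsilon$ for every $m$.

One part of the result uses the following hypothesis.

**(H)** The set $M$ contains a compact connected semi-algebraic set $M_0$ such that:

- every polynomial of degree at most $2$ vanishing on $M_0$ vanishes on $M$;
- for some $c,\beta>0$, one has $P_0(B(x,t))\ge ct^\beta$ for all $x\in M_0$ and $0<t\le1$.

It holds with $M_0=M$ for any positive continuous density on a compact connected algebraic manifold, such as a sphere, a standard torus or a rotation group. It also holds for the image of the uniform distribution on a cube under a ReLU network.

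### 4.2 Results and analysis

**Theorem 2.**

1. *For every such $P_0$ and every $\sigma>0$, the contact set of $P_W$ is almost surely finite.*
2. *Under (H), almost surely, the contact set of $P_W$ is finite for all $\sigma>0$ simultaneously.*
3. *Let $\mathcal M$ be any closed connected Riemannian manifold of positive dimension. For $(\iota,V)\in C^\infty(\mathcal M,\mathbb R^D)\times C^\infty(\mathcal M)$, let $P$ be the image under $\iota$ of the distribution proportional to $e^V\mathrm{vol}$. The pairs for which the contact set is finite for all $\sigma>0$ form a dense $G_\delta$ set.*

*In each case, every optimal decoder takes finitely many values, up to a null set of latent points.*

Embeddings form an open set of maps, so item 3 applies in particular to generic embedded data manifolds.

The proof rests on three lemmas. Identify the box of Section 2 with $Y=[-1,1]^d$, where $d=D$ for the F-VAE, and $d=2D$ with $s_i=\sigma+1+y_{D+i}$ for the LV-VAE. Let $J\subset(0,\infty)$ be a compact interval. On $[-1,1]^D\times Y\times J$, the kernel $k$ is Lipschitz in $(x,y,\sigma)$ and lies between two positive constants.

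**Lemma 1.** *The map $(P,\sigma)\mapsto F\in C(Y)$ is continuous, for weak convergence of distributions on the cube. For fixed $P$ and $\sigma,\sigma'\in J$, one has $\|F_\sigma-F_{\sigma'}\|_\infty\le C|\sigma-\sigma'|^{1/2}$, where $C$ depends only on $D$ and $J$.*

Call $y_1,\dots,y_n\in Y$ *$r$-independent* if

$$\Big\|\sum_la_lk(\cdot,y_l)\Big\|_{L^2(P_0)}>r\quad\text{for all unit vectors }a\in\mathbb R^n.$$

**Lemma 2.** *Suppose that the contact set of a distribution with support $M$ is infinite. Then, for every $n$, it contains $n$ points that are $r$-independent for some $r>0$. Under (H), one can take $r=e^{-Cn\log n}$ for all large $n$, with $C$ independent of $n$.*

Let $\mathcal E(n,r,\sigma)$ be the event that the function $F$ of $P_W$ exceeds $1-(r/n)^{d+2}$ at $n$ points that are $r$-independent. By Lemma 1, it is open in the coefficients $(w_j)$.

**Lemma 3.** *There are $c,n_0>0$, depending only on $D,\varepsilon,J$, such that for every distribution $P_0$ on the cube and all $\sigma\in J$, $n\ge n_0$ and $0<r\le1$,*

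$$\mathbb P\big(\mathcal E(n,r,\sigma)\big)\le\exp(-cn^{1+1/D}).$$

*Proof of Theorem 2.* For item 1, fix $n\ge n_0$. If $Z$ is infinite, Lemma 2 shows that $\mathcal E(n,1/m,\sigma)$ occurs for all large $m$. By Fatou's lemma and Lemma 3, this has probability at most $\exp(-cn^{1+1/D})$. Let $n\to\infty$.

For item 2, put $r_n=e^{-n\log^2n}$ and $\eta_n=(r_n/n)^{d+2}$. Let $J_n$ be a grid of mesh $\eta_n^3$ in $J$. Suppose that $Z$ is infinite for some $\sigma\in J$. For all large $n$, it contains $n$ points that are $2r_n$-independent.

Move $\sigma$ to the nearest point of $J_n$. For large $n$, this changes $F$ by at most $C\eta_n^{3/2}<\eta_n$. It changes the norms defining independence by at most $C\sqrt n\,\eta_n^3<r_n$. Hence $\bigcup_{\sigma'\in J_n}\mathcal E(n,r_n,\sigma')$ occurs for all large $n$. The probability of this union is at most

$$\exp\big(Cn\log^2n-cn^{1+1/D}\big),$$

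which tends to $0$. Countably many intervals $J$ cover $(0,\infty)$, so item 2 follows.

For item 3, let $\mathcal B_m$ be the set of pairs such that, for some $\sigma\in[1/m,m]$, the contact set contains a compact connected set of diameter at least $1/m$. A bounded sequence of such sets has a Hausdorff-convergent subsequence, whose limit is again connected with diameter at least $1/m$. By Lemma 1, after rescaling, $\mathcal B_m$ is closed.

The set $Z$ is compact and semi-analytic. By the curve selection lemma [17], it is either finite or contains a nonconstant analytic arc. The pairs in item 3 thus form the complement of $\bigcup_m\mathcal B_m$, which is a $G_\delta$ set.

To prove density, take any pair $(\iota,V)$ and a coordinate segment in a chart of $\mathcal M$. Approximate $\iota$ along this segment by a polynomial curve, in the $C^\infty$ topology. Add a tiny multiple of $t^{3^iN}$ to its $i$-th coordinate, with $N$ larger than its degree. The monomials of degree at most $2$ in the coordinates now have distinct degrees in $t$, so the curve lies in no quadric.

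Using a fixed cutoff function, we obtain $\iota'$, arbitrarily close to $\iota$, that equals this curve on a subsegment. The distribution defined by $(\iota',V)$ satisfies (H), with $M_0$ the image of the subsegment. The mass bound holds because $\iota'$ is Lipschitz. By item 2, after rescaling, $(\iota',V+W\circ\iota')$ has the required property for almost every $W$. Taking $\varepsilon$ small completes the proof. ∎

Items 2 and 3 leave no exceptional value of $\sigma$. They therefore cover a variance chosen from the data, whether it is learned or reached by annealing.

These results concern exact optima and the dimension of their support. They do not prevent the finitely many outputs from approximating $M$ as $\sigma\to0$, and so are compatible with the limiting recovery results of Dai and Wipf [18].

## 5 Conclusion and Perspectives

The failure identified in [3] is not restricted to large variances. On the sphere, the optimal outputs can have full dimension only when the data form a von Mises–Fisher mixture of the matching concentration. On a generic manifold with a generic density, the optimal VAE is a finite mixture at every sharpness, even with learned variances.

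A first perspective is to remove (H) from item 2 of Theorem 2. For a fixed manifold that does not satisfy it, we have only proved finiteness almost surely at each given $\sigma$.

A second perspective is to decide whether any closed hypersurface other than a sphere, for instance an ellipse, can be characterized by an F-VAE for some density and some $\sigma$.

## Appendix A. Stability of the optimum (Lemma 1)

Let $(P_N,\sigma_N)\to(P,\sigma)$, with optimal laws $\pi_N$. Along any subsequence where $\pi_N$ converges weakly to some $\pi$, the densities $p_{\pi_N}$ converge uniformly on the cube. So $F_{\pi_N}\to F_\pi$ uniformly on $Y$. It follows that $F_\pi\le1$, hence $\pi$ is optimal and $F_\pi=F$. This proves continuity.

Now let $\pi,\pi'$ be optimal at $\sigma,\sigma'$, with densities $p,p'$, and put $\delta=|\sigma-\sigma'|$. The two kernels differ by a factor at most $1+C\delta$, so

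$$\int\frac{p'}{p}\,dP\le(1+C\delta)\int F_\sigma\,d\pi'\le1+C\delta.$$

Adding the symmetric inequality gives $\int(p-p')^2/(pp')\,dP\le2C\delta$. Thus $\|p-p'\|_{L^1(P)}\le C'\sqrt\delta$, and (2) gives the claim. ∎

## Appendix B. Independent contact points (Lemma 2)

*Step 1: distinct points of $Z$ have non-proportional kernels on $M$.* Let $y\ne y'$ belong to $Z$. If their kernels are proportional on $M$, they are equal there, because $F(y)=F(y')=1$.

On $\mathbb R^D$ one has $\sqrt{k(\cdot,y)k(\cdot,y')}=b\,k(\cdot,y'')$. Here $y''$ is an admissible output, since its precisions are the averages of those of $y$ and $y'$. Moreover $b<1$ by Cauchy–Schwarz. Then $F(y'')=1/b>1$, a contradiction.

*Step 2: reduction to an algebraic curve.* Since $Z$ is infinite, it contains a nonconstant analytic arc $y(t)$, with $t$ in an open interval. With $\phi(x)=(x_i,x_i^2)_{i\le D}$, write

$$k(x,y(t))=\exp\big(\langle\phi(x),\gamma(t)\rangle+\gamma_0(t)\big),$$

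where $\gamma$ and $\gamma_0$ are analytic. Let $U$ be the span of all the vectors $\gamma'(t)$, and let $\psi$ be the orthogonal projection of $\phi$ onto $U$. By Step 1, $\psi$ is not constant on $M$. As $M$ is connected, $\psi(M)$ is infinite. Its Zariski closure in the complexification $U_{\mathbb C}$ therefore contains an irreducible algebraic curve $X$.

Under (H), $\psi$ is not constant on $M_0$ either, so the semi-algebraic set $\psi(M_0)$ contains a semi-algebraic arc. In that case we choose $X$ to contain a nondegenerate compact arc $E\subset\psi(M_0)$.

Extend the scalar product bilinearly to $U_{\mathbb C}$. The curve $X$ has finitely many directions $v$ at infinity. For each of them, the analytic function $\langle v,\gamma'(t)\rangle$ is not identically zero. Shift $t$ so that none of these functions vanishes at $0$, and put $\zeta(z)=\langle z,\gamma'(0)\rangle$. Then

$$\|z\|\le C(1+|\zeta(z)|)\quad\text{on }X.$$

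So $\zeta:X\to\mathbb C$ is proper and nonconstant, hence onto.

Define $e_t(z)=\exp\langle z,\gamma(t)-\gamma(0)\rangle$. We have

$$k(x,y(t))=k(x,y(0))\,e^{\gamma_0(t)-\gamma_0(0)}\,e_t(\psi(x)).$$

For small $t$, the first two factors lie between positive constants. It therefore suffices to prove independence of the functions $e_t\circ\psi$.

*Step 3: independence far out on $X$.* Let $a\in\mathbb R^n$ be a unit vector, $\delta=n^{-3}$, and $G=\sum_{l=1}^na_le_{l\delta}$. Constants below do not depend on $n$ or $a$.

By Parseval's identity, some $\theta\in[0,2\pi]$ satisfies $|\sum_la_le^{il\theta}|\ge1$. Choose $z_0\in X$ with $\zeta(z_0)=i\theta/\delta$, so that $\|z_0\|\le C/\delta$. Then

$$\langle z_0,\gamma(l\delta)-\gamma(0)\rangle=il\theta+O(n^2\delta)=il\theta+O(1/n).$$

Since $\sum_l|a_l|\le\sqrt n$, we get for large $n$

$$|G(z_0)|\ge3/4.\tag{6}$$

Suppose that the $e_t$, for $t$ near $0$, spanned a finite-dimensional real space on $\psi(M)$. Their Taylor coefficients in $t$ would lie in this space. These coefficients are polynomials in $z$, so their linear relations extend to the Zariski closure, and hence to $X$. Summing the Taylor series, the $e_t$ with $t$ small would span a finite-dimensional real space on $X$. This contradicts (6).

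So the span on $\psi(M)$ is infinite-dimensional. As $M$ is the support of $P_0$, the first assertion follows.

*Step 4: the quantitative bound under (H).* We use the Bernstein–Walsh inequality on algebraic curves [19]. If $X$ is irreducible and $E\subset X$ is compact and non-polar, for instance an arc, there is a constant $C$ such that every polynomial $H$ of degree at most $m$ satisfies

$$|H(z)|\le\big(C(1+\|z\|)\big)^m\max_E|H|\qquad(z\in X).\tag{7}$$

Let $m=Kn$, with $K$ a large fixed integer. Let $G_m$ be the Taylor polynomial of $G$ of degree $m-1$ at $z=0$. The exponents in $G$ are bounded by $Cn\delta\|z\|$, which is at most $m/2$ on $E\cup\{z_0\}$. On that set, the remainder of the exponential series gives

$$|G(z)-G_m(z)|\le2\sqrt n\,\big(C\delta\|z\|/K\big)^m,\tag{8}$$

with $C$ independent of $K$.

For large $K$, (6) and (8) give $|G_m(z_0)|\ge1/2$. By (7), $\max_E|G_m|\ge\frac12(c\delta)^m$, with $c$ independent of $K$. Increasing $K$ makes (8) at most $\frac14(c\delta)^m$ on $E$. Hence

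$$\max_{M_0}|G\circ\psi|\ge\tfrac14(c\delta)^m\ge e^{-C'n\log n}.$$

The function $G\circ\psi$ is $C\sqrt n$-Lipschitz on the cube. Its modulus therefore stays above half this bound on a ball of radius $e^{-C''n\log n}$ centred in $M_0$. The mass bound in (H) now gives $\|G\circ\psi\|_{L^2(P_0)}\ge e^{-C'''n\log n}$. ∎

## Appendix C. Many independent near-contacts are unlikely (Lemma 3)

As in [13], we use an injective change of variables whose Jacobian is exponentially large in $n$. Here the points need not carry mass, and need only be near-contacts. This requires an auxiliary potential, $\tilde\Psi$ below. The bound must also hold for smooth weights, uniformly in the number of data points.

Put $\eta=(r/n)^{d+2}$. All constants depend only on $D,\varepsilon,J$.

*Step 1: reduction to finite data.* Approximate $P_0$ weakly by finitely supported distributions. For each $W$, the functions $F$ converge by Lemma 1, and the Gram matrices defining independence converge too. The inequalities defining $\mathcal E$ are strict. By Fatou's lemma, it thus suffices to treat $P_0=\sum_{i=1}^Nm_i\delta_{x_i}$, with distinct $x_i$ and $m_i>0$.

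Put $\rho_i=m_ie^{W(x_i)}$ and $|\rho|=\sum_i\rho_i$. For $\nu\in(0,\infty)^N$, write $k_y=(k(x_i,y))_i$ and $F_\nu(y)=\langle\nu,k_y\rangle$. If $\pi$ is optimal for $P_W$, then

$$F=F_{\nu^*},\qquad\nu_i^*=\frac{\rho_i}{|\rho|\,p_\pi(x_i)}.$$

Since $W$ and $\log k$ are uniformly bounded, there are constants $c_1,C_1>0$ with

$$\nu_i^*>c_1m_i,\qquad c_1<\rho_i/\nu_i^*<C_1.\tag{9}$$

The vector $\nu^*$ is the unique maximizer of $\sum_i\rho_i\log\nu_i$ subject to $F_\nu\le1$ on $Y$. Indeed, for any feasible $\nu$, the inequality $\log t\le t-1$ gives

$$\sum_i\rho_i\log\frac{\nu_i}{\nu_i^*}\le|\rho|\Big(\int F_\nu\,d\pi-1\Big)\le0,$$

and the first inequality is strict unless $\nu=\nu^*$.

*Step 2: two convex potentials.* Divide $Y$ into $q^d$ equal closed cubes $Q$, with $q=\lceil C\sqrt n/r\rceil$. Choose $C$ so that $\|k_y-k_{y'}\|_\infty\le r/(2\sqrt n)$ within each cube. For $\tau>0$, define the smooth convex functions

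$$\Psi(\nu)=\tau\int_Ye^{(F_\nu(y)-1)/\tau}dy,\qquad h_Q(\nu)=\tau\log\int_Qe^{F_\nu(y)/\tau}dy,$$

$$\tilde\Psi=\Psi+\eta\,q^{-d}\sum_Qe^{(h_Q-1)/\eta}.$$

Write $p=\nabla\Psi$ and $\tilde p=\nabla\tilde\Psi$. Both are positive mixtures of the vectors $k_y$. For $\lambda\ge1$, define maps of $\mathbb R^N$, with coordinatewise operations, by

$$\Theta(u)=u+\log p(e^u),\qquad\tilde\Theta(u)=u+\lambda\log\tilde p(e^u).$$

Both maps are injective. Suppose that $\tilde\Theta(u)=\tilde\Theta(u')$, and write $\nu=e^u$, $\nu'=e^{u'}$. Then $(\nu_i-\nu_i')(\tilde p_i(\nu)-\tilde p_i(\nu'))<0$ whenever $\nu_i\ne\nu_i'$. By convexity these products have a nonnegative sum, so $\nu=\nu'$. The same argument applies to $\Theta$.

Let $\mathcal O_\tau$ be the open, non-random set of all $u$ such that $\nu=e^u$ satisfies:

- (a) $\nu_i>c_1m_i$ and $c_1<p_i(\nu)<C_1$ for all $i$;
- (b) $h_Q(\nu)<1+\eta$ for all $Q$;
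- (c) there are $r$-independent points $y_1,\dots,y_n$ and cubes $Q_l\ni y_l$ with $h_{Q_l}(\nu)>1-\eta$.

We claim that, on $\mathcal E(n,r,\sigma)$, one has $\log\rho\in\Theta(\mathcal O_\tau)$ for all small $\tau$.

Let $\nu^\tau$ maximize $\sum_i\rho_i\log\nu_i-\Psi(\nu)$. We have $\Psi(\nu)\ge\int_Y(F_\nu-1)\ge c\sum_i\nu_i-C$ and $\Psi(\nu^*)\le2^d\tau$. Hence $\nu^\tau$ exists and stays in a compact subset of $(0,\infty)^N$ as $\tau\to0$, with $\Psi(\nu^\tau)$ bounded. Every limit point is therefore feasible, and its objective is at least that of $\nu^*$. By Step 1, $\nu^\tau\to\nu^*$.

Stationarity gives $p(\nu^\tau)=\rho/\nu^\tau$, that is, $\Theta(\log\nu^\tau)=\log\rho$. Also $h_Q(\nu^\tau)\to\max_QF$. Together with (9), this proves the claim.

By Fatou's lemma, it remains to bound $\mathbb P(\log\rho\in\Theta(\mathcal O_\tau))$ uniformly in $\tau$.

*Step 3: comparing Jacobians on $\mathcal O_\tau$.* The vector $\nabla h_Q$ is an average of the $k_y$ with $y\in Q$. By (a) and (b), $p\le\tilde p\le C_0p$ for a constant $C_0\ge e$.

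Put $g_l=\nabla h_{Q_l}$. By the choice of $q$, we have $\|\sum_la_lg_l\|_{L^2(P_0)}\ge r/2$ for all unit $a$. In particular the cubes $Q_l$ are distinct. By (c),

$$\nabla^2\tilde\Psi\succeq\nabla^2\Psi+\frac1{e\,\eta\,q^d}\sum_{l=1}^ng_lg_l^\top.\tag{10}$$

Let $t_1\ge t_2\ge\cdots$ be the eigenvalues of $\operatorname{diag}(\nu/p)\nabla^2\Psi$. Let $\tilde t_1\ge\tilde t_2\ge\cdots$ be those of $\operatorname{diag}(\nu/\tilde p)\nabla^2\tilde\Psi$. The eigenvalues of a product of two positive semidefinite matrices are nonnegative and monotone in each factor. Hence $t_i\le C_0\tilde t_i$ for all $i$.

Moreover $\nu_i/\tilde p_i\ge cm_i$, so (10) gives

$$\tilde t_n\ge\frac{c\,r^2}{\eta\,q^d}\ge c'n^{2+d/2}\ge1$$

for $n\ge n_0$. The Jacobians are $\det\Theta'=\prod_i(1+t_i)$ and $\det\tilde\Theta'=\prod_i(1+\lambda\tilde t_i)$. For $\lambda\ge C_0$, the ratio $(1+\lambda t)/(1+C_0t)$ is nondecreasing in $t\ge0$. Therefore

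$$\det\Theta'\le\Big(\frac{1+C_0}{1+\lambda}\Big)^n\det\tilde\Theta'\quad\text{on }\mathcal O_\tau.\tag{11}$$

*Step 4: comparing densities.* On $\mathcal O_\tau$, the vectors $p$ and $\tilde p$ are the values at the points $x_i$ of positive mixtures of the kernels $k(\cdot,y)$. The total masses of these mixtures lie between two positive constants.

On a fixed complex neighbourhood of the cube, all these kernels have argument in $[-\pi/3,\pi/3]$ and modulus between two positive constants. The logarithms of the two mixtures are thus holomorphic and uniformly bounded there, so their Chebyshev coefficients decay geometrically. Consequently,

$$\tilde\Theta(u)-\Theta(u)=\Big(\sum_jv_jT_j(x_i)\Big)_i\quad\text{for some }|v_j|\le\alpha_j:=C\lambda e^{-c|j|}.\tag{12}$$

Polynomials interpolate arbitrary values at the $x_i$. We can therefore choose $N$ indices $j$ for which the matrix $(T_j(x_i))$ is invertible. Solving linearly for these $N$ coefficients and integrating over the others defines, at every point, a density $f$ of $\log\rho$.

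Define $\bar f$ by the same formula, with the law of each $w_j$ replaced by the measure $dw_j/(2b_j)$ on the larger interval $[-b_j-\alpha_j,b_j+\alpha_j]$. Its total mass is

$$\int\bar f=\prod_j\Big(1+\frac{\alpha_j}{b_j}\Big)\le\exp\big(C(\log\lambda)^{D+1}\big).\tag{13}$$

To see the inequality, note that $\alpha_j/b_j\le C\lambda e^{-c|j|/2}$. The $O((\log\lambda)^D)$ indices with $|j|\le C\log\lambda$ each contribute $O(\log\lambda)$ to the logarithm of the product, and the others contribute $O(1)$ in total.

By (12) and the substitution $w\mapsto w+v$, we have $f(\Theta(u))\le\bar f(\tilde\Theta(u))$ for every $u\in\mathcal O_\tau$.

*Step 5: conclusion.* Combining this with (11), (13) and the injectivity of both maps,

$$\begin{aligned}\mathbb P\big(\log\rho\in\Theta(\mathcal O_\tau)\big)&=\int_{\mathcal O_\tau}f(\Theta)\det\Theta'\,du\\&\le\Big(\frac{1+C_0}{1+\lambda}\Big)^n\int_{\mathcal O_\tau}\bar f(\tilde\Theta)\det\tilde\Theta'\,du\\&\le\exp\big(Cn-n\log\lambda+C(\log\lambda)^{D+1}\big).\end{aligned}$$

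Take $\log\lambda=c_2n^{1/D}$, with $c_2$ small enough that $Cc_2^D\le1/2$. For $n\ge n_0$ we have $\lambda\ge C_0$, and the last bound is at most $\exp(-c_2n^{1+1/D}/4)$. ∎
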